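# Tight Bounds for Learning Half-Spaces from Perturbed Contrastive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of half-spaces under the uniform distribution on a $k$-dimensional ball, in the perturbed contrastive models of Alavi Razavi Ravari et al. (2026). A query at distance $r$ from the decision boundary is answered with an oppositely labeled point that misses the nearest one by at most $f(r)$, either always or on average. For polynomial $f$, the known bounds are $\Omega(\log\log\frac1\varepsilon-\log k)$ and $O(\log\log\frac1\varepsilon+\log k)$.

For worst-case perturbations, we determine the sample complexity for every $f$ such that $f(r)/r$ is positive, non-decreasing and at most $1$, up to absolute constant factors in the sample size and in $\varepsilon$. For polynomial $f$ it is $\Theta\big(\log(2+\log\frac1\varepsilon/\log k)\big)$, which *decreases* with the dimension. For $f(r)=\eta r$ it jumps from $O(1)$ to $\Theta(k\log\frac1\varepsilon/\log\frac1\eta)$ as $\varepsilon$ falls below the order of $\eta$. For stochastic perturbations, the same formula with a rescaled $f$ also gives the dependence on the confidence parameter. Here the upper bound has an additive term of order at most $\log\log k$, which is not needed for polynomial or linear $f$.

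## 1. Introduction

A contrastive example tells a learner how an instance would have to change in order to receive the other label. A teacher can use such examples to accelerate learning (Wang et al., 2021). When they are released as explanations of a classifier, an attacker can use them to copy it (Aïvodji et al., 2020). Both uses raise the question of how many examples determine the classifier.

Several formal answers assume that the examples are exact. Mansouri et al. (2025) introduced a general framework in which one nearest point of opposite label identifies a half-space. Otto et al. (2026) bound the number of exact and robust counterfactuals needed to extract a linear classifier under general norms, and Mousawi et al. (2026) study contrastive queries for formal languages.

Our starting point is the work of Alavi Razavi Ravari et al. (2026), cited below as [AMC+26]. They let the oracle miss the nearest point by $f(r)$, where $r$ is the distance of the query to the boundary. Their main theorem on half-spaces assumes $f(r)\le r^{1+c}$. It bounds the sample complexity by the number of iterations of $f$ that lead from $1/2$ to $(\varepsilon/2^k)^{1/c}$. To our knowledge, their bounds are the best available in this model.

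These bounds leave three questions open. First, the accompanying lower bound is vacuous unless $\varepsilon<2^{-k}$, so it is not known whether a large dimension helps or hurts. Second, no upper bound covers an oracle with a fixed relative error, $f(r)=\eta r$. Third, under stochastic perturbations the upper bound for half-spaces grows like $\log(1/\delta)$, while the lower bound does not involve the failure probability $\delta$.

We answer all three with one formula. Under the hypothesis $f(r)\le r^{1+c}$, the sample complexity is, up to constants, the number of iterations of $f$ that lead from $\min\{1/2,\sqrt{\ln(1/\varepsilon)/k}\}$ to $\varepsilon$. In particular, constantly many queries achieve any inverse-polynomial error in $k$. When $f(r)/r$ decays slowly, a second regime appears, in which the cost is at least linear in $k$. Finally, a stochastic oracle that is queried about $t$ times acts like a worst-case oracle with noise $\min\{r/2,\delta^{-1/t}f(r)\}$. All our lower bounds hold for randomized and improper learners.

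Several ingredients come from [AMC+26]: approaching the boundary iteratively, reading the normal vector off a contrastive pair, verifying answers by labels, and the shrinking-interval and two-atom adversaries for thresholds. We also use secant steps safeguarded by bisection (Brent, 1973), majority selection among vector estimates (Nemirovski and Yudin, 1983), and the dimension coupling of Chen et al. (2017). Recovering a half-space by line searches from one example of each label goes back at least to Lowd and Meek (2005). The main new ingredient is an oracle that simultaneously keeps the learner away from the boundary and limits the information in each answer.

## 2. Preliminaries

Let $k\ge2$, and let $\mathcal X=\mathcal B(0,\frac12)$ be the closed Euclidean ball of radius $\frac12$ in $\mathbb R^k$. For a unit vector $w$, put $H_{w,b}=\{x:\langle w,x\rangle\ge b\}$. The target is $\ell=H_{w,b}$, and we write $h(x)=\langle w,x\rangle-b$. The error $\mathrm{err}(C,\ell)$ is the probability that $C$ and $\ell$ disagree on a uniform point of $\mathcal X$.

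**Contrastive example collection.** The learner adaptively queries points $x\in\mathcal X$. It receives $\ell(x)$ and a point $x'\in\mathcal X$ of opposite label. Let $x^{\min}$ be the point nearest to $x$ in the closure of the oppositely labeled part of $\mathcal X$, and let $r(x)=\|x-x^{\min}\|$. The *approximate minimum distance model* (AMDM) of [AMC+26] has two versions. In both, the noise function $f$ is known to the learner.

1. **Deterministic AMDM.** The point $x'$ is chosen adversarially subject to $\|x'-x^{\min}\|\le f(r(x))$.
2. **Probabilistic AMDM.** The point $x'$ is drawn independently from an adversarially chosen distribution $\mathcal D_x$ with $\mathbb E\|x'-x^{\min}\|\le f(r(x))$.

Two cases in which no valid $x'$ exists need a convention. If $\ell$ is constant on $\mathcal X$, the oracle says so, and one query suffices. Otherwise, if $h(x)=0$, the oracle returns $x^{\min}=x$, as in the exact model. Thus every query reveals whether $h(x)$ is negative, zero or positive. The lower bounds do not depend on these conventions.

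**Definition 2.1.** Let $\mathcal M_{\rm det}(\varepsilon,\delta)$ and $\mathcal M_{\rm prob}(\varepsilon,\delta)$ be the least numbers of queries with which a randomized learner achieves $\Pr[\mathrm{err}>\varepsilon]<\delta$, for every target and every oracle of the respective model. Let $\mathcal M_{\exp}(\varepsilon)$ be the least number with which it achieves $\mathbb E[\mathrm{err}]\le\varepsilon$ in the probabilistic model.

**Further notation.** Let $f^{(n)}$ be the $n$-th iterate of $f$, and let $\tau_f(a\to a')=\min\{n\ge0:f^{(n)}(a)\le a'\}$. Throughout, $\varepsilon\le1/3$ and
$$L=\ln\tfrac1\varepsilon,\qquad \Delta=\ln\tfrac1\delta,\qquad u=u(\varepsilon)=\min\Big\{\tfrac12,\sqrt{L/k}\Big\}.$$
Call $f$ *admissible* if $f(0)=0$ and $g(r):=f(r)/r$ is non-decreasing on $(0,1]$ with values in $(0,1]$. For $K\ge1$ put
$$g_K(r)=\min\{\tfrac12,Kg(r)\},\qquad f_K(r)=r\,g_K(r),\qquad \gamma(t,K)=g_K\big(f_K^{(t)}(u)\big).$$

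**Definition 2.2.** For admissible $f$ and $\delta\in(0,1]$, let
$$T(\varepsilon,\delta)=\min\Big\{t\in\mathbb N,\ t\ge1:\ \gamma\big(t,\delta^{-1/t}\big)^{\lceil t/k\rceil}\le\varepsilon\Big\},\qquad T(\varepsilon)=T(\varepsilon,1).$$

The quantity $\gamma$ is non-increasing in $t$ and non-decreasing in $K$ and $u$. Hence the defining inequality holds for all $t\ge T(\varepsilon,\delta)$. Since $\gamma\le\frac12$, we have $T(\varepsilon,\delta)\le k\lceil\log_2\frac1\varepsilon\rceil$.

Table 1 evaluates our results for specific noise functions. The calculations are in Appendix A, and the proofs omitted from the main text are in Appendices B and C.

**Table 1.** Active sample complexity of half-spaces. Polynomial means $r^{1+c'}/4\le f(r)\le r^{1+c}/4$, and exponential means $f(r)=e^{-1/r}/4$. We write $N_{\rm p}=\log(2+L/\log k)$ and $N_{\rm e}=1+(\log^*\frac1\varepsilon-\log^*\frac1u)_+$. The upper bound marked † has an additional additive term $\log_2\log_2(4+k)$.

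| Measure, noise | [AMC+26] | This paper |
|---|---|---|
| $\mathcal M_{\rm det}$, polynomial | $\Omega(\log L-\log k)$, $O(\log L+\log k)$ | $\Theta(N_{\rm p})$ |
| $\mathcal M_{\rm det}$, exponential | $\Omega(\log^*\frac1\varepsilon-\log^*k)$, $O(\log^*\frac1\varepsilon+\log^*k)$ | $\Theta(N_{\rm e})$ |
| $\mathcal M_{\rm det}$, $f(r)=\eta r$, $\eta\le\frac12$ | no upper bound | $\Theta(1)$ if $\varepsilon\ge C\eta$; $\Theta(kL/\log\frac1\eta)$ if $\varepsilon<\eta/C$ |
| $\mathcal M_{\rm prob}$, polynomial | $\Omega(\log L-\log k)$, $O(\log L+\log k+\Delta)$ | $\Theta(N_{\rm p}+\min\{kL,\sqrt\Delta,\Delta/\log k\})$ |
| $\mathcal M_{\rm prob}$, exponential | $\Omega(\log^*\frac1\varepsilon-\log^*k)$, $O(\log^*\frac1\varepsilon+\log^*k+\Delta)$ | $\Theta(N_{\rm e}+\min\{kL,\log(2+u\Delta)\})$ † |
| $\mathcal M_{\exp}$, polynomial | thresholds only | $\Theta(1+\min\{\sqrt L,L/\log k\})$ |

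## 3. Deterministic Approximate Minimum Distance Model

### 3.1 Upper Bound

We begin with the geometry of the ball. The first lemma shows that only offsets $|b|\le u$ matter, and that an error in the normal vector costs no factor depending on $k$.

**Lemma 3.1.** *Let $\phi$ be the density of one coordinate of a uniform point of $\mathcal X$. Let $w,w'$ be unit vectors at angle $\theta$.*

*(i) We have $\phi(s)=\phi(0)(1-4s^2)_+^{(k-1)/2}$ with $\frac34\sqrt k\le\phi(0)\le\sqrt k$. For $b\ge0$, the mass of $H_{w,b}$ is at most $e^{-2kb^2}$, and $b\phi(b)\le\frac12$.*

*(ii) For all $b$, $\mathrm{err}(H_{w,b},H_{w',b})\le\theta/\pi$.*

*(iii) If $\theta\le\pi/3$ and $|b|,|b'|\le1/(8\sqrt k)$, then $\mathrm{err}(H_{w,b},H_{w',b'})\ge\theta/(2\pi)$.*

One learner will serve both models, so we let it tolerate some bad answers. Fix an admissible $f$, a number $K\ge1$ and a power of two $A\ge2$. We use the following terms.

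- An answer is *corrupt* if $\|x'-x^{\min}\|>AKf(r(x))$.
- The learner *reads* an answer if it uses more than the sign of $h(x)$. It decides this before making the query.
- A point $x\in\mathcal X$ is *regular* if $x-h(x)w\in\mathcal X$. In that case $x^{\min}=x-h(x)w$ and $r(x)=|h(x)|$.
- A *bracket* is a segment $[p,q]\subseteq\mathcal X$ with $h(p)\le0\le h(q)$. Its *upper endpoint* is $q$, and its *height* is $h(q)-h(p)$.

The contrastive examples of the two endpoints estimate their distances to the boundary, and therefore the point where the bracket crosses it. Labels can then confirm this estimate.

**Lemma 3.2.** *There is a procedure, called a round, that takes a bracket and a number $s\in(0,1]$, makes at most $5+\log_2A$ queries, and reads at most two answers. It either fails or returns a sub-bracket whose length is at most $g_K(s)$ times the original length. It does not fail if the endpoints are regular, the height is at most $s$, and no answer it reads is corrupt.*

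After $t$ successful rounds, the learner is at a scale where answers have relative error about $\gamma(t,K)$. If this is below $\varepsilon$, one good contrastive pair gives the normal vector. Otherwise the learner solves $k-1$ two-dimensional problems at that scale, spending about $t/k$ rounds on each. This explains the exponent in Definition 2.2.

**Proposition 3.3.** *There is an absolute integer $C_0$ with the following property. Let $\varepsilon\le1/(6A)$, and let $t\ge1$ be an integer with $\gamma(t,K)^{\lceil t/k\rceil}\le\varepsilon$. Then some learner reads at most $C_0t$ answers and makes at most*
$$O_A(t)+\log_2\log_2\big(4+\min\{k,Kg(u)\}\big)$$
*queries. Almost surely, if at most $t$ of the answers it reads are corrupt, then its error is at most $7A\varepsilon$.*

### 3.2 Lower Bound

The hard oracle answers as if the normal vector were $e_1$, and it rounds the distance of the query to the boundary as coarsely as the noise permits. We show that $m$ queries then typically stay outside the scale reached by $O(m)$ iterations of the noise function. Let $\eta$ be the relative noise at that scale. Each answer is a function of one linear measurement of the target and carries $O(\log\frac1\eta)$ bits, whereas the normal vector has $k-1$ unknown coordinates.

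**Proposition 3.4.** *There is an absolute integer $C_1\ge2$ with the following property. Let $F$ be admissible with $G(r):=F(r)/r\le\frac12$. There is an oracle whose answer depends only on $\ell$ and $x$ and satisfies $\|x'-x^{\min}\|\le F(r(x))/2$, and for which the following holds. If a learner makes $m\ge1$ queries and, for every target, has error at most $\varepsilon$ with probability at least $\frac12$, then $t=C_1m$ satisfies*
$$G\big(F^{(t)}(u)\big)^{\lceil t/k\rceil}\le C_1\varepsilon .$$

### 3.3 Active Contrastive Sample Complexity

The two propositions combine into our main result.

**Theorem 3.5.** *There are absolute constants $C,\varepsilon_0>0$ such that, for every admissible $f$ and all $k\ge2$, $\varepsilon\le\varepsilon_0$ and $\delta\le\frac14$,*
$$\tfrac1C\,T(C\varepsilon)\ \le\ \mathcal M_{\rm det}(\varepsilon,\delta)\ \le\ C\,T(\varepsilon/C).$$

*Proof.* Take $C$ sufficiently large and $\varepsilon_0=C^{-2}$. For the upper bound, apply Proposition 3.3 with $A=2$, $K=1$, accuracy $\varepsilon/C$ and $t=T(\varepsilon/C)$. No answer is corrupt, and the last term of the query bound is $O(1)$ because $g\le1$.

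For the lower bound, let $m=\mathcal M_{\rm det}(\varepsilon,\delta)$. The two constant targets force $m\ge1$. The oracle of Proposition 3.4 for $F=f_1\le f$ is a valid deterministic AMDM oracle. Since $u(C\varepsilon)\le u(\varepsilon)$, the proposition gives $T(C\varepsilon)\le C_1m$. ∎

Under the hypothesis used in [AMC+26], the answer is a plain iteration count, and $f(r)/r$ need not be monotone.

**Corollary 3.6.** *Let $c>0$, and let $f$ be non-decreasing with $0<f(r)\le r^{1+c}$ on $(0,1]$. For $k,\varepsilon,\delta$ as in Theorem 3.5,*
$$\mathcal M_{\rm det}(\varepsilon,\delta)=\Theta_c\big(1+\tau_f(u\to\varepsilon)\big).$$

For example, take $\varepsilon=k^{-100}$ and $f(r)=r^2/4$. The bound $\tau_f(\frac12\to(\varepsilon/2^k)^{1/c})$ of [AMC+26] is then $\Theta(\log k)$, while the sample complexity is $\Theta(1)$.

## 4. Probabilistic Approximate Minimum Distance Model

### 4.1 Active Contrastive Sample Complexity

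A probabilistic oracle can inflate its noise by a factor $K$ with probability about $1/K$, and by Markov's inequality not more often. It can therefore keep this up for $t$ queries with probability $\delta$ when $K\approx\delta^{-1/t}$. The next theorem shows that this accounts for the difference between the two models.

**Theorem 4.1.** *There are absolute constants $C,\varepsilon_0>0$ such that, for every admissible $f$ and all $k\ge2$, $\varepsilon\le\varepsilon_0$ and $\delta\le\frac14$,*
$$\tfrac1C\,T(C\varepsilon,\delta)\ \le\ \mathcal M_{\rm prob}(\varepsilon,\delta)\ \le\ C\,T(\varepsilon/C,\delta)+\log_2\log_2\big(4+\min\{k,1/\delta\}\big).$$
*If $g(2r)\le\kappa g(r)$ for all $r\le\frac12$, the upper bound improves to $O_\kappa(T(\varepsilon/C,\delta))$.*

For noise of order at most $r^{1+c}$, the costs of accuracy and of confidence separate. Put
$$N=1+\tau_f(u\to\varepsilon),\qquad S=\min\{t\ge1:g(2^{-t}u)^t\le\delta\}.$$

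**Corollary 4.2.** *Let $f$ be admissible with $f(r)\le r^{1+c}$, and let $k,\varepsilon,\delta$ be as in Theorem 4.1. Then*
$$\mathcal M_{\rm prob}(\varepsilon,\delta)=\Theta_c\big(N+\min\{kL,S\}\big),$$
*except that the upper bound carries the additive term of Theorem 4.1. If $g(2r)\le\kappa g(r)$, that term can be dropped at the cost of a factor depending on $\kappa$.*

### 4.2 Active Expected Sample Complexity

Since our bounds are tight in $\delta$, they also determine the number of queries needed for small expected error. For fixed $k$, the result matches the rate $\sqrt L$ that [AMC+26] proved for thresholds.

**Corollary 4.3.** *If $r^{1+c'}/4\le f(r)\le r^{1+c}/4$ and $\varepsilon\le\varepsilon_0^2$, then*
$$\mathcal M_{\exp}(\varepsilon)=\Theta_{c,c'}\big(1+\min\{\sqrt L,\,L/\log k\}\big).$$

## 5. Conclusion

The dimension plays two opposite roles in learning from perturbed contrastive examples. It brings every relevant boundary close to the center of the ball, which makes the first answer more accurate. It also multiplies the cost of learning the normal vector to a precision that no single answer provides. The quantity $T$ captures both effects, in both models.

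We have not optimized constants, and we do not treat passive learning. For noise functions such as $e^{-1/r}/4$, we leave open whether the additive term in Theorem 4.1 is necessary.

## A. Complexity Bounds for Specific Noise Functions

Given $c>0$, fix an integer $i$ with $(1+c)^i\ge2+2/c$. If $f(r)\le r^{1+c}$, then for $r\in(0,1]$,
$$f^{(i)}(r)\le r^{(1+c)^i}\le r^2,\qquad g\big(f^{(i)}(r)\big)\le r^2.\tag{1}$$

**Lemma A.1.** *Let $f$ be admissible with $f(r)\le r^{1+c}$. Then $T(\varepsilon)=\Theta_c(N)$ and $T(\varepsilon,\delta)=\Theta_c(N+\min\{kL,S\})$. Both orders are unchanged if $\varepsilon$ is replaced by any $\varepsilon'\le\frac13$ in $[\varepsilon^2,\sqrt\varepsilon]$.*

*Proof.* Put $\rho_n=f_1^{(n)}(u)$ and $\gamma_n=g_1(\rho_n)$. By (1), $f^{(i)}\le f_1\le f$ on $(0,\frac12]$, and
$$\gamma_{n+i}\le\rho_n^2,\qquad \rho_{n+j}\le\gamma_n^{\,j}.$$
The first inequality gives $T(\varepsilon)\le\tau_f(u\to\varepsilon)+i$. The second gives $\rho_{2T(\varepsilon)}\le\varepsilon$, so $\tau_f(u\to\varepsilon)\le2iT(\varepsilon)$. Together they also give $\gamma_{n+1+i}\le\gamma_n^2$.

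*Lower bound on $T(\varepsilon,\delta)$.* Let $t=T(\varepsilon,\delta)$ and $K=\delta^{-1/t}$. Monotonicity gives $t\ge T(\varepsilon)$. If $t<S$, then $Kg(2^{-t}u)>1$. Hence $g_K=\frac12$ on $[2^{-t}u,u]$, and so $\gamma(t,K)=\frac12$. This forces $t>k(\log_2\frac1\varepsilon-1)=\Omega(kL)$.

*Upper bound.* We know that $T(\varepsilon,\delta)=O(kL)$. Now let $n=T(\varepsilon)+1+i$, $t=2S+2n$ and $K=\delta^{-1/t}$. Then $K\le g(2^{-S}u)^{-1/2}$. For $r\le2^{-S}u$ it follows that $g_K(r)\le\sqrt{g_1(r)}$, and hence $f_K^{(2)}(r)\le f_1(r)$. Therefore $f_K^{(t)}(u)\le\min\{2^{-S}u,\rho_n\}$ and $\gamma(t,K)\le\sqrt{\gamma_n}\le\gamma_{T(\varepsilon)}$. Thus $T(\varepsilon,\delta)\le t$.

Finally, passing to $\varepsilon'$ changes $L$ and $u$ by factors of at most $2$. This changes $S$ by at most $1$ and, by (1), changes $N$ by at most $2i$. ∎

*Proof of Corollaries 3.6 and 4.2.* For admissible $f$, combine Lemma A.1 with Theorems 3.5 and 4.1, noting that $\varepsilon\le C^{-2}$.

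For a general $f$ as in Corollary 3.6, put $F_-(r)=rf(r)$ and $F_+(r)=rf(r)^{c/(1+c)}$. Both are admissible, and $F_-\le f\le F_+\le r^{1+c}$. By (1), $F_+^{(i+1)}\le f$ and $f^{(i+1)}(r)\le f(r)^2\le F_-(r)$. So the iteration counts of the three functions agree up to a factor $(i+1)^2$. The claim follows because $\mathcal M_{\rm det}$ is monotone in the noise function. ∎

**Example A.2 (polynomial noise).** By monotonicity in $f$, it suffices to treat $f(r)=r^{1+c}/4$, for which $g(2r)=2^cg(r)$. Put $\Lambda=\ln\frac1u\in[\ln2,\ln k]$. On $(0,\frac12]$ we have $r^{3+c}\le f(r)\le r^{1+c}$, so $N=\Theta_c(\log(2+L/\Lambda))$. Also $\ln(1/g(2^{-t}u))=\Theta_c(t+\Lambda)$, so $S=\Theta_c(1+\min\{\sqrt\Delta,\Delta/\Lambda\})$.

We may replace $\Lambda$ by $\ln k$ in $N$ and in $N+\min\{kL,S\}$. If $L\le\sqrt k$, this holds because $\Lambda\ge\frac14\ln k$. If $L>\sqrt k$, both versions of $N$ are $\Theta_c(\log(2+L))=\Omega_c(\ln k)$, and the two versions of $\min\{\sqrt\Delta,\Delta/\Lambda\}$ differ by at most $\ln k$.

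**Example A.3 (exponential noise).** The function $e^{-1/r}/4$ is admissible and at most $r^2$. It acts on $y=1/r\ge2$ by $y\mapsto4e^y$. Since $3\cdot4e^y\le e^{3y}$ and $3y\le e^y$, the $n$-th iterate of this map lies between $\exp^{(n)}(y)$ and $\exp^{(n+1)}(y)$. Hence $N=\Theta(N_{\rm e})$. Moreover $\ln(1/g(r))=\Theta(1/r)$, which gives $S=\Theta(\log(2+u\Delta))$.

**Example A.4 (linear noise).** For $f(r)=\eta r$ with $\eta\le\frac12$, we have $\gamma(t,1)=\eta$. If $\varepsilon\ge\eta$, then $T(\varepsilon)=1$. Otherwise $T(\varepsilon)=k(\lceil L/\ln\frac1\eta\rceil-1)+1=\Theta(kL/\ln\frac1\eta)$.

## B. Missing Proofs from Section 3

### B.1 Proof of Lemma 3.1

(i) Slicing the ball gives the formula for $\phi$, with $\phi(0)=\frac{2\,\Gamma(k/2+1)}{\sqrt\pi\,\Gamma(k/2+1/2)}$. By log-convexity of $\Gamma$, this lies between $\sqrt{2k/\pi}\ge\frac34\sqrt k$ and $\sqrt{2(k+1)/\pi}\le\sqrt k$. For $b\le\frac12$, the cap $H_{w,b}\cap\mathcal X$ lies in $\mathcal B(bw,\sqrt{1/4-b^2})$. Its mass is therefore at most $(1-4b^2)^{k/2}\le e^{-2kb^2}$. Finally, $b\phi(b)\le\int_0^b\phi\le\frac12$.

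(ii) Project onto a plane containing $w$ and $w'$. The projected distribution is rotation invariant. On each circle about the origin, the two half-spaces cut out arcs that differ by a rotation through $\theta$. They disagree on a fraction at most $2\theta/(2\pi)$ of the circle.

(iii) By (i), the circles of radius at least $1/(4\sqrt k)$ carry mass at least $\frac12$. On such a circle the arcs are $[-\alpha,\alpha]$ and $[\theta-\alpha',\theta+\alpha']$ with $\alpha,\alpha'\in[\frac\pi3,\frac{2\pi}3]$. Both lie in $[-\pi,\pi]$ and contain $0$. Their symmetric difference therefore has length $|\theta+\alpha'-\alpha|+|\theta-\alpha'+\alpha|\ge2\theta$. ∎

### B.2 Proof of Lemma 3.2

If the round ever queries a zero of $h$, it returns that point as a bracket of length zero. Otherwise put $a=-h(p)>0$ and $a'=h(q)>0$. Parameterize the bracket by $[0,1]$, so that the zero of $h$ is at $\lambda=a/(a+a')$.

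The round queries $p$ and $q$ and computes
$$\hat a=\|p-p'\|,\qquad \hat a'=\|q-q'\|,\qquad \hat\lambda=\frac{\hat a}{\hat a+\hat a'}.$$
With $\xi=AKg(s)$, it queries the points with parameters $\hat\lambda\pm\xi$, clipped to $[0,1]$, and keeps the piece on which $h$ changes sign. It then bisects this piece $\log_2(2A)$ times. It fails if the result is longer than required.

Assume the conditions of the lemma. Then $|\hat a-a|\le\xi a$ and $|\hat a'-a'|\le\xi a'$, because $a,a'\le s$. If $\xi\le\frac12$, then
$$|\hat\lambda-\lambda|=\frac{|\hat aa'-a\hat a'|}{(a+a')(\hat a+\hat a')}\le\frac{2\xi aa'}{(1-\xi)(a+a')^2}\le\xi .$$
So, for every value of $\xi$, the piece kept has relative length at most $\min\{1,2\xi\}$. After bisection this becomes at most $\min\{1/(2A),Kg(s)\}\le g_K(s)$. ∎

### B.3 Proof of Proposition 3.3

Put $\rho=f_K^{(t)}(u)$, $\gamma=g_K(\rho)$ and $\nu=\lceil t/k\rceil$, so that $\gamma^\nu\le\varepsilon$.

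To *contract a bracket $n$ times from $s$* means to run rounds until $n$ have succeeded, replacing $s$ by $f_K(s)$ after each success. Height scales with length, so if $s$ bounds the height initially, it does so throughout. Once $s\le\rho$, each success multiplies the length by at most $\gamma$.

The learner first queries $0$. Replacing $h$ by $-h$ and reversing the final half-space if necessary, we assume $b\ge0$. The learner stops and outputs the empty concept if $t+1$ rounds have failed in total, or if a step below cannot be carried out.

Every other output will be a half-space $H_{\hat w,\hat b}$ with $\hat b\ge0$ and $h(\hat b\hat w)\ge0$, which implies $\hat b\ge b$. Hence the output never has larger mass than $\ell$. If $\ell$ has mass at most $\varepsilon$, the error is thus at most $2\varepsilon$. For the correctness analysis we may therefore assume that the mass exceeds $\varepsilon$. Lemma 3.1(i) then gives
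$$b\le u,\qquad 1-2b\ge2\varepsilon/\sqrt k.\tag{2}$$

Since $\|x-h(x)w\|^2=\|x\|^2-\langle w,x\rangle^2+b^2$, the origin and all $x\in\mathcal X$ with $h(x)\ge0$ are regular. The regular points form a convex set, so every bracket $[0,q]$ consists of regular points. Each contraction below starts from a bracket of regular points and a valid bound on its height. Each failed round therefore reads a corrupt answer, and at most $t$ rounds fail.

**Step 1: a point $q$ with $h(q)\ge0$.** If $b=0$, take $q=0$. Now suppose $b>0$.

If $t\le k$, query the origin $t+1$ times and let $q$ be the shortest answer. Some answer is not corrupt, so $\|q\|\le u(1+AKg(u))$. The learner stops if this inequality is violated.

If $t>k$, we need $q$ to lie in the interior of $\mathcal X$. Put $\alpha^2=\varepsilon/(2k^2)$ and $\mu=\alpha^2/8$. Let $d$ be the unit vector in the direction of the origin's contrastive example, so that $a:=\langle w,d\rangle\ge2b$. Let $d_1,\dots,d_{k-1}$ be an orthonormal basis of $d^\perp$. Query the points $\frac12((1-\alpha^2)d\pm\alpha d_j)$, all of which have norm at most $\frac12-\mu$. One of them, $y$, satisfies
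$$2\langle w,y\rangle\ge a-\alpha^2+\alpha\sqrt{(1-a^2)/k}.$$
The right side is at least $2b$. This is clear if $a\ge2b+\alpha^2$. Otherwise it follows from $1-a^2\ge1-2b-\alpha^2\ge k\alpha^2$, which holds by (2). Let $q$ be one of these points with $h(q)\ge0$.

**Step 2: approaching the boundary.** Let $J\ge0$ be the least integer with $2^{-J}\|q\|\le u$. By binary search, find the largest $j\le J$ with $h(2^{-j}q)\ge0$. If $j=J$, the bracket $[0,2^{-J}q]$ has height at most $u$. Otherwise the bracket $[2^{-j-1}q,2^{-j}q]$ has height $\langle w,2^{-j-1}q\rangle<b\le u$. Contract the bracket $t$ times from $u$. Its height is now at most $\rho$.

**Step 3, when $t\le k$: the normal vector from contrastive pairs.** Here $\gamma\le\varepsilon<\frac12$, so $Kg(\rho)\le\varepsilon$. Let $z$ be the upper endpoint of the bracket. Choose $x$ as follows.

- If $b=0$, draw $x$ uniformly from $\mathcal B(0,\rho)$.
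- If $b>0$ and $h(z)>0$, take $x=z$.
- If $b>0$ and $h(z)=0$, take $x=(1-\rho)z$.

In each case $x$ is regular and, almost surely, $0<|h(x)|\le\rho$.

Query $x$ a total of $2t+1$ times, and normalize the vectors $\operatorname{sgn}(h(x))(x-x')$. Each answer that is not corrupt gives a vector within angle $\arcsin(A\varepsilon)\le2A\varepsilon$ of $w$. Let $\hat w$ be one of the $2t+1$ vectors that is within angle $4A\varepsilon$ of at least $t+1$ of them. Every non-corrupt vector qualifies, and every qualifying vector is within $4A\varepsilon$ of a non-corrupt one. So $\angle(\hat w,w)\le6A\varepsilon$.

**Step 3, when $t>k$: the normal vector by dimension coupling.** Put $\sigma=\min\{\rho,\mu\}/4$ and $\zeta=\varepsilon/\sqrt k$. Then $\zeta\sigma/\rho\ge\zeta\mu/4=\varepsilon^2/(64k^{5/2})$. So $2\nu+O(\log k)$ further successful rounds produce an endpoint $z$ with $|h(z)|\le\zeta\sigma$. Also $\|z\|\le\|q\|\le\frac12-\mu$. Every $x\in\mathcal B(z,\sigma)$ satisfies $\|x\|+|h(x)|\le\frac12-\mu+3\sigma\le\frac12$ and is therefore regular. Every bracket in this ball has height at most $2\sigma\le\rho$.

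Maintain a list of orthonormal vectors, starting with the standard basis. At level $j=1,2,\dots$, split the list into pairs, with at most one vector left over, and merge each pair into one vector. Stop when one vector remains. There are at most $2^{1-j}k$ merges at level $j$, and $k-1$ in total.

To merge $e,e'$ at level $j$, write $a=\langle w,e\rangle$ and $a'=\langle w,e'\rangle$. Query the four vertices $z\pm\sigma e$ and $z\pm\sigma e'$ of a square, and define a unit vector $n$ as follows.

- If $h$ has the same nonzero sign at all four vertices, put $n=e$. In this case $|a|\le\zeta$.
- Otherwise some edge is a bracket, of height at most $\sigma(|a|+|a'|)$. Contract it $\nu+j$ times from $\rho$, which multiplies its height by at most $2^{-j}\varepsilon$. Let $y$ be an endpoint of the result and put $n=(y-z)/\|y-z\|$. Here $\|y-z\|\ge\sigma/\sqrt2$ and $|\langle w,y-z\rangle|\le|h(y)|+|h(z)|$.

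In both cases $|\langle w,n\rangle|\le2^{1-j}\varepsilon\sqrt{a^2+a'^2}+\sqrt2\zeta$. Replace $e,e'$ by a unit vector in their span that is orthogonal to $n$.

The sum of $\langle w,e\rangle^2$ over the list starts at $1$, and each merge lowers it by exactly $\langle w,n\rangle^2$. Within a level, the values $a^2+a'^2$ sum to at most $1$. The final vector $e$ therefore satisfies
$$1-\langle w,e\rangle^2\le8\varepsilon^2\sum_{j\ge1}4^{-j}+4k\zeta^2\le9\varepsilon^2 .$$
In particular $|\langle w,e\rangle|>\zeta$, so querying $z+\sigma e$ reveals the sign of $\langle w,e\rangle$. This gives $\hat w\in\{e,-e\}$ with $\angle(\hat w,w)\le\arcsin(3\varepsilon)\le6A\varepsilon$.

**Step 4: the offset.** Let $\theta=\angle(\hat w,w)\le6A\varepsilon\le1$. The line $\mathbb R\hat w$ meets the boundary at $b^*\hat w$, where $b^*=b/\cos\theta\le2u$. On $[0,1]$ we have $1/\cos\theta-1\le\theta$. So Lemma 3.1(i) and (ii) give
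$$\mathrm{err}(H_{\hat w,b^*},\ell)\le\frac\theta\pi+b\phi(b)\Big(\frac1{\cos\theta}-1\Big)\le\theta .$$

Query $u'\hat w$, where $u'=\min\{\frac12,2u\}$. If $h$ is negative there, output the empty concept. In that case $b^*>\frac12$, so the output agrees with $H_{\hat w,b^*}$ on $\mathcal X$.

Otherwise contract $[0,u'\hat w]$ a total of $1+t+2\nu$ times from $u'$. Its length becomes at most $\rho\gamma^{2\nu}\le u\varepsilon^2\le\varepsilon/\sqrt k$. Output $H_{\hat w,\hat b}$, where $\hat b\hat w$ is the upper endpoint. Since $\phi\le\sqrt k$, the error is at most $\theta+\varepsilon\le7A\varepsilon$.

**Counting queries.** The following bounds hold for all targets and all answers. The merges, which occur only when $t>k$, use at most $\sum_j2^{1-j}k(\nu+j)=2k\nu+4k=O(t)$ successful rounds. The other steps use $O(t)$ successful rounds, and at most $t+1$ rounds fail. Apart from the rounds and the binary search, there are $O(t)$ queries. None of these constants depends on $A$, and the binary search reads no answer. So at most $C_0t$ answers are read.

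The binary search takes at most $\lceil\log_2(J+1)\rceil$ queries, where $2^J\le\max\{1,2\|q\|/u\}$ and $\|q\|/u\le k$. If $t>k$, this is $O(t)$. If $t\le k$, then also $\|q\|/u\le1+AKg(u)$, which gives the stated bound. ∎

### B.4 Proof of Proposition 3.4

Near the surface of $\mathcal X$, the point $x^{\min}$ need not be an orthogonal projection. We first show that it still depends stably on the target. For $x\in\mathcal X$ and a unit vector $w$, let $P(x;w,\sigma)$ be the point nearest to $x$ in $\{z\in\mathcal X:\langle w,z\rangle=\langle w,x\rangle-\sigma\}$.

**Lemma B.1.** *Suppose $|\langle w,x\rangle-\sigma|\le\frac14$ and $|\langle w',x\rangle-\sigma'|\le\frac14$. Then $\|P(x;w,\sigma)-x\|\le2|\sigma|$ and, for an absolute constant $C_2$,*
$$\|P(x;w,\sigma)-P(x;w',\sigma')\|\le C_2\big(|\sigma-\sigma'|+|\sigma|\,\|w-w'\|\big).$$

*Proof.* Put $b=\langle w,x\rangle-\sigma$, $y=x-\langle w,x\rangle w$, $R=\sqrt{1/4-b^2}\ge\sqrt3/4$ and $\lambda=\max\{\|y\|,R\}$. Then
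$$P(x;w,\sigma)=bw+\frac R\lambda\,y=x-\sigma w-EY,$$
where
$$Y=\frac{y}{\lambda(\lambda+R)},\qquad E=\lambda^2-R^2=\Big(\|x\|^2-\tfrac14-\sigma\big(\langle w,x\rangle+b\big)\Big)_+ .$$
We have $\|Y\|\le2/\sqrt3$ and $E\le\frac34|\sigma|$, which proves the first claim.

Let $d=|\sigma-\sigma'|+\|w-w'\|$, and pass from $(w,\sigma)$ to $(w',\sigma')$. Each of $\langle w,x\rangle,b,y,R,\lambda,Y$ changes by $O(d)$, because $\lambda\ge R\ge\sqrt3/4$ for both pairs. Hence $\sigma w$, $E$ and $EY$ each change by $O(|\sigma-\sigma'|+|\sigma|d)$. The second claim follows since $|\sigma|\le\frac34$. ∎

**The oracle.** Fix a power of two $B\ge\max\{32,12C_2\}$. Extend $F$ by setting $G(r)=G(1)$ for $r>1$. For $j\in\mathbb Z$, cut each of the blocks $\pm(2^{-j-1},2^{-j}]$ into $\lceil B/G(2^{-j-2})\rceil$ equal intervals, called *cells*. The cell $I$ that contains $s\ne0$ has length
$$\frac{F(|s|/4)}B\le|I|\le\frac{2F(|s|/2)}B\le\frac{|s|}{2B}.\tag{3}$$
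Let $\sigma_I$ be the endpoint of $I$ farther from $0$, moved away from $0$ by a further $|I|$.

Write $x=(x[1],\bar x)$ with $\bar x\in\mathbb R^{k-1}$. We use the targets $\{\psi\ge0\}$, where
$$\psi(x)=x[1]+\langle v,\bar x\rangle-\beta,\qquad v\in\mathbb R^{k-1},\quad\beta\in[0,\tfrac18].$$
Suppose that $\psi(x)$ lies in the cell $I$ and that
$$\|v\|\le\frac{G(|\psi(x)|/4)}{32B}.\tag{4}$$
Then the oracle returns $x'=P(x;e_1,\sigma_I)$. For all other targets and queries it returns any fixed answer that meets the requirement of the proposition.

**Lemma B.2.** *Under (4), the point $x'$ exists, has the opposite label to $x$, and satisfies $\|x'-x^{\min}\|\le F(r(x))/2$.*

*Proof.* Write $\psi=\psi(x)$ and $a=(1,v)$. We have $\|v\|\le1/(64B)$ and $|\psi|\le1$. By (3) and (4),
$$\|v\||\psi|\le|I|/8,\qquad |I|\le|\sigma_I|-|\psi|\le2|I|,\qquad|\sigma_I|\le2|\psi|.$$
Moreover $|x[1]-\sigma_I|\le\beta+\|v\|/2+2|I|\le\frac14$. So $x'$ exists, and $\|x'-x\|\le4|\psi|$ by Lemma B.1. Now
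$$\psi(x')=(\psi-\sigma_I)+\langle v,\bar x'-\bar x\rangle .$$
The first term has sign opposite to $\psi$ and absolute value at least $|I|$. The second has absolute value at most $|I|/2$. Hence the label is opposite.

We have $x^{\min}=P(x;w,\sigma)$ with $w=a/\|a\|$ and $\sigma=\psi/\|a\|$, and $\langle w,x\rangle-\sigma=\beta/\|a\|\in[0,\frac18]$. Also $\|w-e_1\|\le\|v\|$ and $|\sigma-\psi|\le\|v\||\psi|$. Lemma B.1 gives $\|x'-x^{\min}\|\le3C_2|I|$. Since $r(x)\ge|\sigma|\ge|\psi|/2$, inequality (3) bounds this by $6C_2F(r(x))/B\le F(r(x))/2$. ∎

For a deterministic learner, define the *ideal run* by answering every query $x_i$ with the sign of $\psi(x_i)$ and the point $P(x_i;e_1,\sigma_I)$, whether or not (4) holds. If this point does not exist, use $0$, and let the learner continue in some fixed way. The ideal run is a function of the sequence of cells. It agrees with the real run as long as (4) holds.

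The next lemma keeps the learner away from the boundary even if it knows $v$.

**Lemma B.3.** *Fix $v$ and a deterministic learner with $m$ queries. Let $\beta$ be uniform on $[0,u_0]$, where $u_0\le\frac18$. Let $J_i$ be the interval of values of $\beta$ consistent with the first $i$ cells of the ideal run. Put $n=8(7+\log_2B)m$. With probability at least $\frac78$,*
$$\min\{|J_m|,|\psi(x_1)|,\dots,|\psi(x_m)|\}\ge F^{(n)}(u_0).$$

*Proof.* Put $\mathrm{lev}(s)=\tau_F(u_0\to s)$. This function is non-increasing. Both $\mathrm{lev}(F(s))$ and $\mathrm{lev}(s/2)$ are at most $\mathrm{lev}(s)+1$. Let
$$D_i=\mathrm{lev}\big(\min\{|J_i|,|\psi(x_1)|,\dots,|\psi(x_i)|\}\big),\qquad D_0=0 .$$

Condition on the first $i-1$ cells. Then $x_i$ is fixed and $\beta$ is uniform on $J_{i-1}$. Put $s=|J_{i-1}|$, and let $j\ge0$ be an integer. With probability at least $1-2^{2-j}$, we have $|\psi(x_i)|\ge2^{-j}s$, and $\beta$ is at distance at least $2^{-j}s$ from both ends of $J_{i-1}$.

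The interval $J_i$ is the intersection of $J_{i-1}$ with an interval of length $|I|$ that contains $\beta$, where $I$ is the $i$-th cell. On the above event, (3) therefore gives
$$\min\{|J_i|,|\psi(x_i)|\}\ge\min\{|I|,2^{-j}s\}\ge F(2^{-j-2}s)/B .$$
Since $\mathrm{lev}(s)\le D_{i-1}$, this implies $D_i\le D_{i-1}+j+3+\log_2B$.

As $\sum_{j\ge0}\min\{1,2^{2-j}\}=4$, we get $\mathbb E[D_i-D_{i-1}]\le7+\log_2B$. Markov's inequality yields $\Pr[D_m>n]\le\frac18$. ∎

We will also need that the order of magnitude of $\psi(x_i)$ carries only $O(1)$ bits. We use two standard facts (Lovász and Vempala, 2007, Section 5). Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is bounded by $1/\varsigma$.

**Lemma B.4.** *If $Z$ has a log-concave density on $\mathbb R$, then the entropy of $\lceil\log_2|Z|\rceil$ is bounded by an absolute constant.*

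*Proof.* Let $s^2=\mathbb EZ^2$, let $\varsigma$ be the standard deviation of $Z$, and let $\xi\le\frac14$. We claim that $\Pr[|Z|\le\xi s]\le2\sqrt\xi$. If $\varsigma\ge\sqrt\xi\,s$, this follows from the density bound. Otherwise $|\mathbb EZ|-\xi s\ge s/2$, and Chebyshev's inequality gives the bound $4\xi\le2\sqrt\xi$.

Also $\Pr[|Z|\ge s/\xi]\le\xi^2$. Hence $\mathbb E\big|\log_2|Z|-\log_2s\big|=O(1)$. Finally, an integer random variable $W$ has entropy at most $\log_23+\mathbb E|W-j_0|$ bits for every integer $j_0$. This follows by comparison with the distribution $j\mapsto2^{-|j-j_0|}/3$. ∎

*Proof of Proposition 3.4.* Let $n$ be as in Lemma B.3. We use two distributions on targets. For each, we fix the learner's coins so that it succeeds with probability at least $\frac12$ over the target.

**First distribution: reaching the scale $1/\sqrt k$.** Let $v=0$, and let $\beta$ be uniform on $[0,u/4]$. The ideal and real runs agree almost surely. By Lemma 3.1(i),
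$$\phi(u/4)\ge\tfrac34\sqrt k\,e^{-ku^2/4}\ge\tfrac34\sqrt k\,\varepsilon .$$
So the values of $\beta$ for which a fixed output has error at most $\varepsilon$ form a set of diameter at most $2\varepsilon/\phi(u/4)\le8/(3\sqrt k)$. Given the cells, $\beta$ is uniform on $J_m$. Lemma B.3 therefore gives
$$\frac12\le\frac18+\frac{8}{3\sqrt k\,F^{(n)}(u/4)},$$
and hence $F^{(n)}(u/4)\le8/\sqrt k$. Since $F(r)\le r/2$, it follows that
$$F^{(n+8)}(u)\le u_0:=\frac1{8\sqrt k}.\tag{5}$$

**Second distribution: learning the normal vector.** Put $\rho=F^{(n)}(u_0)$ and $\eta=G(\rho/4)\le\frac12$. By (5),
$$G\big(F^{(t)}(u)\big)\le\eta\qquad\text{for all }t\ge2n+10.\tag{6}$$
Let $\beta$ be uniform on $[0,u_0]$. Independently, let $v$ be a centered spherical Gaussian whose coordinates have standard deviation $\varsigma=\eta/(128B\sqrt{k-1})$.

By Markov's inequality, $\|v\|\le\eta/(32B)$ with probability at least $\frac{15}{16}$. By Lemma B.3, applied conditionally on $v$, all queries of the ideal run have $|\psi(x_i)|\ge\rho$ with probability at least $\frac78$. When both events occur, (4) holds throughout and the two runs agree. Let $\mathcal E$ be the event that both occur and that the output has error at most $\varepsilon$. Then $\Pr[\mathcal E]\ge\frac5{16}$.

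Consider two such targets with $\|v\|,\|v'\|\le\eta/(32B)$, both within error $\varepsilon$ of the same output. Their normals form an angle $\theta\le\pi/3$, so $\theta\le4\pi\varepsilon$ by Lemma 3.1(iii). Moreover,
$$\|v-v'\|\le\|(1,v)\wedge(1,v')\|\le2\sin\theta\le8\pi\varepsilon .$$
Thus, on $\mathcal E$, the output confines $v$ to a ball of radius $8\pi\varepsilon$.

The $d$-dimensional unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence, for $d\ge(k-1)/2$, a $d$-dimensional spherical Gaussian with coordinate deviation $\varsigma$ gives a ball of radius $8\pi\varepsilon$ probability at most
$$\Big(\frac{8\pi\sqrt e\,\varepsilon}{\varsigma\sqrt d}\Big)^d\le\Big(\frac{C_3\varepsilon}\eta\Big)^d,\tag{7}$$
where $C_3$ is absolute.

*Case 1: $m\le(k-1)/2$.* Condition on $\beta$ and, successively, on the exact values $\langle v,\bar x_i\rangle$. These determine the ideal run. The component of $v$ orthogonal to $\bar x_1,\dots,\bar x_m$ remains a spherical Gaussian with deviation $\varsigma$, of dimension $d\ge\max\{1,(k-1)/2\}$. By (7), either $C_3\varepsilon/\eta\ge1$ or $\frac5{16}\le C_3\varepsilon/\eta$. In both cases
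$$\eta\le4C_3\varepsilon.\tag{8}$$

*Case 2: $m>(k-1)/2$.* Let $\Pi$ be the sequence of cells of the ideal run, ended by a symbol $\bot$ in place of the first cell for which $|\psi(x_i)|<\rho$.

Conditioning on a prefix without $\bot$ restricts $(v,\beta)$ to an intersection of slabs. So the conditional density of $(v,\beta)$ is log-concave, and hence so is that of the next value $Z=\psi(x_i)$. The next symbol is determined by three pieces of data:

- which of $|Z|<\rho$, $Z\ge\rho$ and $Z\le-\rho$ holds;
- the integer $\lceil\log_2|Z|\rceil$;
- if $|Z|\ge\rho$, the position of the cell within its block, which has at most $2B/\eta$ cells.

By Lemma B.4 and $\eta\le\frac12$, the conditional entropy of this symbol is at most $C_4\log_2\frac1\eta$, with $C_4$ absolute. So $\Pi$ has entropy at most $C_4m\log_2\frac1\eta$.

Apply Markov's inequality to the negative logarithm of the probability of the observed sequence. With probability at least $\frac78$, the sequence $\Pi$ takes a value of probability at least $\eta^{8C_4m}$. There are at most $\eta^{-8C_4m}$ such values, and each one without $\bot$ determines the output. A union bound, using (7) with $d=k-1$, gives
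$$\frac3{16}\le\eta^{-8C_4m}\Big(\frac{C_3\varepsilon}\eta\Big)^{k-1}.$$
Take $(k-1)$-th roots, and use $m\ge k/4$ and $k-1\ge k/2$. This yields
$$\eta^{(4+16C_4)m/k}\le\eta^{1+8C_4m/(k-1)}\le6C_3\varepsilon.\tag{9}$$

Choose an integer $C_1\ge\max\{16(7+\log_2B)+10,\ 4+16C_4,\ 6C_3\}$. For $t=C_1m$, the claim follows from (6) together with (8) or (9). ∎

## C. Missing Proofs from Section 4

*Proof of Theorem 4.1.* Again take $C$ sufficiently large and $\varepsilon_0=C^{-2}$.

**Upper bound.** Apply Proposition 3.3 with accuracy $\varepsilon/C$, $t=T(\varepsilon/C,\delta)$, $K=\delta^{-1/t}$ and $A=2^{C_0+1}$, where $C\ge7A$. In this part of the proof, $u=u(\varepsilon/C)$.

Given the past, each answer that is read is corrupt with probability at most $1/(AK)$, by Markov's inequality. Take a union bound over the $t$-element subsets of the at most $C_0t$ answers read. The probability that more than $t$ are corrupt is at most
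$$2^{C_0t}(AK)^{-t}=2^{-t}\delta<\delta .$$
Since $Kg(u)\le1/\delta$, the number of queries is as claimed.

Now suppose $g(2r)\le\kappa g(r)$. If $t>k$, the last term in Proposition 3.3 is $O(t)$. If $t\le k$, then $\gamma(t,K)<\frac12$. This forces $Kg(2^{-t}u)<\frac12$, since otherwise $g_K=\frac12$ on $[2^{-t}u,u]$ and $\gamma(t,K)=\frac12$. Hence $Kg(u)\le\kappa^t$, and the last term is $O_\kappa(t)$.

**Lower bound.** Let $m=\mathcal M_{\rm prob}(\varepsilon,\delta)\ge1$ and $K=\delta^{-1/(2m)}$. For each query, the oracle tosses an independent coin that shows heads with probability $1/K$. On heads it answers as in Proposition 3.4 with $F=f_K$. On tails it returns a fixed oppositely labeled point within $f(r(x))/2$ of $x^{\min}$. Since $f_K\le Kf$, the expected perturbation is at most $f(r(x))$, so the oracle is valid.

All $m$ coins show heads with probability $\sqrt\delta$, independently of the learner's own randomness. Conditioned on this event, the learner fails on each target with probability less than $\delta/\sqrt\delta\le\frac12$. Proposition 3.4 therefore gives $\gamma(t,K)^{\lceil t/k\rceil}\le C_1\varepsilon$ for $t=C_1m$. Since $\delta^{-1/t}\le K$ and $u(C\varepsilon)\le u(\varepsilon)$, we conclude that $T(C\varepsilon,\delta)\le C_1m$. ∎

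*Proof of Corollary 4.3.* Markov's inequality and the bound $\mathrm{err}\le1$ give
$$\mathcal M_{\rm prob}(\sqrt\varepsilon,\sqrt\varepsilon)\le\mathcal M_{\exp}(\varepsilon)\le\mathcal M_{\rm prob}(\varepsilon/2,\varepsilon/2).$$
By Corollary 4.2 and Example A.2, both sides are of order $N_{\rm p}+\min\{\sqrt L,L/\log k\}$. Finally, $N_{\rm p}=O(1+\min\{\sqrt L,L/\log k\})$. ∎
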